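# Can a robust learner afford the long tail?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustly trained models lose accuracy on rare examples, and models trained for accuracy can be attacked almost everywhere. We show that in a long-tailed data model no learning algorithm escapes this choice. The data consist of a bulk with sub-Gaussian concentration and of independent, randomly labelled subpopulations, any single point of which looks like a bulk point. For arbitrary frequencies, we bound the expected test error of every learner from below in terms of its adversarial error on the bulk.

We then determine the trade-off, with its exact leading constant, when the subpopulations are random $s$-dimensional subspaces on the sphere in $\mathbb R^d$ with Zipf frequencies, there are $n$ samples, and $1\ll s\ll\min(n,d/\log n)$. In this model a classifier with exponentially small adversarial error exists at every fixed radius below $\pi/4$, and adversarial error $o(1)$ can be learned efficiently. The best test error has order $n^{-\alpha}$, where $\alpha$ is set by the Zipf exponent. Yet robustness at radius $\gamma$ multiplies it by a factor of order $(1+s\gamma^2)^\alpha$. In particular, every learner within a constant factor of the best test error has adversarial error $1-o(1)$ on the bulk once $\gamma\gg s^{-1/2}$. No label noise is needed for this. When random label noise is present, an asymptotically optimal learner must generalize from almost every mislabelled bulk example, and such an example yields an attack that never queries the model.

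## 1 Introduction

Sanyal, Dokania, Kanade and Torr [1] asked why models that generalize well are adversarially vulnerable. They proved that interpolating label noise forces vulnerability once mislabelled points lie near most of the data. They also found experimentally that robust training declines to fit both mislabelled and atypical examples, and they attributed part of its loss of test accuracy to the atypical ones. Since a robust and accurate classifier exists whenever the classes are well separated, they regarded the conflict as avoidable and pointed to the learned representation.

This leaves two gaps. First, their theorem needs exponentially many samples in high dimension, and Paleka and Sanyal [2] showed that this is unavoidable for arbitrary interpolators. Second, the experiments concern particular training methods. A better method might keep the rare subpopulations and remain robust elsewhere.

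We address both by asking the learner to be *accurate* on long-tailed data, in place of asking it to interpolate. As in Feldman's theory [3], an accurate learner must generalize from subpopulations that it has seen only a few times. A few examples locate a subpopulation very imprecisely, so the learner has to give its label to a much larger region. That region can have negligible probability and still lie close to almost every typical point of the other class. Generalizing to the tail therefore damages the bulk, even if the tail itself is far from the bulk.

**Summary of Theoretical Contributions.** All results concern the model of Section 2, with errors averaged over the random subpopulations.

1. For any concentrated bulk and any frequencies, we prove a linear trade-off between test error and adversarial error on the bulk. It holds for all learners, and we give a companion upper bound (Theorem 1).
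2. We bound the radius at which generalizing from $k$ examples is safe by a mutual information. For randomly rotated subpopulations of any shape on the sphere, we identify it, up to a small additive term, with an explicit angle (Theorem 2).
3. For random subspaces with Zipf frequencies and $1\ll s\ll\min(n,d/\log n)$, we find the exact asymptotic trade-off and attain it in polynomial time. Fine-grained labels do not improve it, while knowing the subspaces removes it (Theorem 3).
4. In the same model, with a constant rate of label noise and no fine-grained labels, an asymptotically optimal learner can be attacked through almost any one mislabelled bulk example (Theorem 4).

## 2 Theoretical Setting

Let $\mu$ be a probability measure on a complete separable metric space $(\mathcal Z,\operatorname{dist})$. We assume that $\mu$ is *$\sigma$-concentrated*: for every 1-Lipschitz $h$ and every real $t$,
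$$\mathbb E_\mu e^{t(h-\mathbb E_\mu h)}\le e^{\sigma^2t^2/2}.\tag{1}$$
Examples are the standard Gaussian with $\sigma=1$, the uniform measure on $\mathbb S^{d-1}$ with angular distance and $\sigma^2=1/(d-1)$, and their Lipschitz images [23].

An input is a pair $(b,z)\in\{0,1\}\times\mathcal Z$. The bit $b$ is the class suggested by the common features. We regard its two values as far apart, so the adversary changes only $z$. The data distribution has two parts.

* **Bulk**, of mass $1-\tau>0$. Here $b$ is uniform, $z\sim\mu$ independently, and the label is $b$.
* **Tail**, made of $N$ subpopulations with masses $\pi_1,\dots,\pi_N$ summing to $\tau$. Subpopulation $j$ has uniform bits $b_j,y_j$ and a distribution $Q_j$ drawn from a prior $\Pi$, all independent. Its points are $(b_j,z)$ with $z\sim Q_j$, and their label is $y_j$.

Following [6], we assume $\mathbb E_{Q\sim\Pi}Q=\mu$. A single example from a subpopulation with $y_j\ne b_j$ then has exactly the law of a mislabelled bulk example.

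The training set consists of $n$ independent examples, with each label flipped independently with probability $\eta\in[0,1/2)$. A *learner* $\mathcal L$ is any measurable, possibly randomized, map from training sets to classifiers $f$. It may know $\mu,\Pi,\pi$ and $\eta$. An *informed* learner is also told which component produced each example, that is, it receives fine-grained labels.

**Definition 1 (Natural and Adversarial Error).** For a test example $((b,z),y)$ with its true label, let
$$R(\mathcal L)=\mathbb P[f(b,z)\ne y],\qquad R_\gamma(\mathcal L)=\mathbb P[\exists z':\operatorname{dist}(z,z')<\gamma,\ f(b,z')\ne y].$$
The *bulk adversarial error* $B_\gamma(\mathcal L)$ is the second probability conditioned on the test example coming from the bulk. All probabilities include the subpopulations, the training set and the learner's randomness.

Note that $R_\gamma\ge(1-\tau)B_\gamma$, and that $\tau$ may be small.

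### 2.1 Robust learners give up rare subpopulations

Let $K_j\sim\mathrm{Bin}(n,\pi_j)$ count the training examples from subpopulation $j$. Let $m_k=\sum_j\pi_j\mathbb P[K_j=k]$ be the expected mass of the subpopulations seen $k$ times. Let $e_k$ be the Bayes error of recovering a uniform bit from $k$ noisy copies. It is attained by majority vote, it is non-increasing in $k$, and $e_0=1/2$. Uncertainty about the labels alone causes the error
$$R^*=\sum_k m_ke_k .$$

We also need to measure uncertainty about where a subpopulation lies. Write $A^\gamma=\{z:\operatorname{dist}(z,A)<\gamma\}$. Call an open set $A$ *$\gamma$-safe* if $\mu(A^\gamma)\le1/2$, and put
$$G_\gamma(Q)=\sup\{Q(A):A\text{ is }\gamma\text{-safe}\}.$$
Draw $Q\sim\Pi$ and independent $Z_1,Z_2,\ldots\sim Q$. Let $\widehat Q_k$ be the conditional law of $Z_{k+1}$ given $Z_1,\dots,Z_k$, and define
$$\varphi_k(\gamma)=1-\mathbb E\,G_\gamma(\widehat Q_k).$$
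This is the fraction of a subpopulation missed by the best safe set that can be chosen from $k$ examples. Finally, for an integer $\kappa\ge0$, let
$$\Delta_\kappa(\gamma)=\sum_{k\le\kappa}m_k\left(\tfrac12-e_k\right)\varphi_k(\gamma),\qquad \Delta=\Delta_n,\qquad v_\kappa^2=\sum_j\pi_j^2\,\mathbb P[K_j\le\kappa].$$

Informally, the first theorem says that $\Delta(\gamma)$ is the price of robustness, and that partial robustness costs a proportional share of it.

**Theorem 1.** *Let $\gamma>0$, $\delta\in(0,1)$ and $\varepsilon=3\sigma\sqrt{\log(2n/\delta)}$.*

*(i) Every learner, informed or not, has $R(\mathcal L)\ge R^*$ and, for every $\kappa$,*
$$R(\mathcal L)\ \ge\ R^*+\bigl(1-B_\gamma(\mathcal L)-\delta\bigr)\,\Delta_\kappa(\gamma-\varepsilon)-3v_\kappa .$$

*(ii) For every $a\in[0,1]$, some informed learner has $B_\gamma(\mathcal L)\le a+\delta$ and*
$$R(\mathcal L)\ \le\ R^*+(1-a)\,\Delta(\gamma+\varepsilon)+a\,\Delta(2\varepsilon)+2\delta .$$

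The term $v_\kappa$ is small when the relevant mass is shared among many subpopulations. The term $\Delta(2\varepsilon)$ is small when one example suffices for non-robust generalization.

Part (i) demands no robustness on the tail. It shows that robustness on the bulk limits *natural* accuracy on the tail. The reason is that, by concentration, a classifier that protects even a $\delta$ fraction of a bulk class must confine all its exceptions to a safe set. Conversely, a slight increase in radius makes the neighbourhood of a safe set so small that $n$ such sets can be used at once. The proof is in Appendix A.1.

### 2.2 Generalizing from few examples

The next result evaluates $\varphi_k$. Define the *$k$-shot radius* $r_k=\inf\{\gamma:\varphi_k(\gamma)\ge1/2\}$.

**Theorem 2.** *(i) Let $I_k=I(Z_{k+1};Z_1,\dots,Z_k)$, in nats. Then $\varphi_k(\gamma)\ge1-4\sigma^2(I_k+2)/\gamma^2$ for all $\gamma>0$. Hence $r_k\le\sigma\sqrt{8(I_k+2)}$.*

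*(ii) Let $\mu$ be uniform on $\mathbb S^{d-1}$, $d\ge4$, and let $Q\sim\Pi$ be the image of an arbitrary fixed distribution $Q_0$ on the sphere under a Haar-random orthogonal map. Put*
$$\Theta_k=\arcsin\bigl\|\mathrm{Proj}_{\operatorname{span}(Z_1,\dots,Z_k)}Z_{k+1}\bigr\|,\qquad \varepsilon_k=\frac{4\sqrt k+4\sqrt{\log(4/\delta)}}{\sqrt d}.$$
*For $k\le d/2$, $\delta\in(0,1)$ and every $\gamma$,*
$$\mathbb P[\Theta_k\le\gamma-\varepsilon_k]-\delta\ \le\ \varphi_k(\gamma)\ \le\ \mathbb P[\Theta_k\le\gamma+\varepsilon_k].$$
*In particular, $r_k\le15\sqrt{k\|\Sigma\|}$ for $1\le k\le d/2$, where $\Sigma=\mathbb E_{Q_0}zz^\top$.*

The true distance from the subpopulation to the bulk appears in neither bound. What matters is how much of a new example is predicted by the old ones. Since $\operatorname{tr}\Sigma=1$, the quantity $1/\|\Sigma\|$ is the effective rank of the subpopulation.

We say that the frequencies are *Zipf* if
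$$\pi_j=c\,j^{-1/(1-\alpha)}\quad(1\le j\le N),\qquad N\ge n,$$
where $\alpha\in(0,1)$ and $c>0$ are fixed and $\sum_{j\ge1}c\,j^{-1/(1-\alpha)}<1$. From now on $\eta$ is fixed and limits are taken as $n\to\infty$. The space, $\mu$, $\Pi$ and $\gamma$ may depend on $n$.

**Corollary 1.** *With Zipf frequencies, $R^*=\Theta(n^{-\alpha})$. Let $k\to\infty$ with $k=o(n)$, and let $\gamma>r_k+3\sigma\sqrt{\log(2n^2)}$. Every learner with $R(\mathcal L)=o(k^\alpha R^*)$ has $B_\gamma(\mathcal L)\to1$.*

The proofs are in Appendices A.2 and A.3.

### 2.3 The exact trade-off on well-separated data

In the *subspace model*, $\mu$ is uniform on $\mathbb S^{d-1}$, each $Q_j$ is uniform on the unit sphere of a uniformly random $s$-dimensional subspace $V_j$, and the frequencies are Zipf. We assume
$$s\to\infty,\qquad s=o(n),\qquad s\log n=o(d),\qquad \log N=o(d).\tag{2}$$
Distances are angles. They dominate Euclidean distances, so the lower bounds also apply to $\ell_2$ attacks.

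Let $C_0=c^{1-\alpha}(1-\alpha)\Gamma(\alpha)$, let $w_k=\Gamma(k+\alpha)/(\Gamma(\alpha)\,k!)$, and define
$$F(u)=\sum_{k\ge0}w_k\Bigl(e_k+\bigl(\tfrac12-e_k\bigr)\,\mathbb P[\chi_k^2\le u]\Bigr).$$

**Theorem 3.** *Consider the subspace model. Fix $\gamma_0<\pi/4$ and let $0<\gamma\le\gamma_0$.*

*(i) There is a classifier, depending on the data distribution, whose expected $\gamma_0$-adversarial error is $e^{-\Omega(d)}$. A learner that is given the subspaces, but not their labels, can achieve $R_{\gamma_0}\le R^*+e^{-\Omega(d)}$.*

*(ii) For every fixed $a\in[0,1]$,*
$$\inf\Bigl\{R(\mathcal L):B_\gamma(\mathcal L)\le a+\tfrac1n\Bigr\}=(1+o(1))\,C_0\,n^{-\alpha}\Bigl(aF(0)+(1-a)F(s\sin^2\gamma)\Bigr),$$
*whether or not informed learners are allowed. Moreover, $R^*\sim C_0F(0)n^{-\alpha}$, and $F(u)\sim u^\alpha/(2\Gamma(1+\alpha))$ as $u\to\infty$.*

*(iii) The value in (ii) is attained by a polynomial-time learner that is not informed. For $a=0$, this learner has $R_\gamma(\mathcal L)=o(1)$.*

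Three consequences are worth stating.

First, accuracy and robustness can each be learned, but optimal accuracy excludes robustness. Take $n=d^2$ and $s=\lfloor d/\log^2d\rfloor$. Adversarial error $o(1)$ is learnable at radius $0.7$. Nevertheless, every learner within a constant factor of the best test error has bulk adversarial error $1-o(1)$ at any radius $\gamma\gg(\log d)/\sqrt d$. Robustness at a constant radius multiplies the test error by $d^{\alpha-o(1)}$.

Second, the relative price does not shrink with more data, within the range (2). Without noise, $F(0)=1/2$, so for $s\gamma^2\to\infty$ robustness multiplies the best test error by
$$(1+o(1))\,\frac{(s\sin^2\gamma)^\alpha}{\Gamma(1+\alpha)}.$$
This factor does not depend on $n$, which may be as large as $e^{\sqrt d}$ when $s=o(\sqrt d)$. A robust learner must give up the subpopulations seen fewer than about $s\sin^2\gamma$ times, and a larger sample uncovers new ones.

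Third, the obstacle is the representation, in line with the suggestion of [1]. For $s\gamma^2\to\infty$, the best test error of a robust learner is asymptotically unaffected by cleaning the labels or refining them. By part (i), knowing the subspaces removes the trade-off.

The learner in (iii) clusters the training points by their inner products and takes a vote in each cluster. It overrides the common rule only at points with a large projection on the span of a cluster that voted against that rule. The proof is in Appendix A.4.

### 2.4 Rare examples in the presence of label noise

An optimal learner must generalize from subpopulations seen once. It cannot distinguish them from mislabelled bulk examples, so it generalizes from those too.

Given a training input $(b,z_0)$ and a bulk test input $(b,Z)$, define
$$Z'=\rho z_0+\sqrt{1-\rho^2}\;\frac{Z-\langle Z,z_0\rangle z_0}{\|Z-\langle Z,z_0\rangle z_0\|},\tag{3}$$
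where $\rho$ is the first coordinate of an independent uniform point of $\mathbb S^{s-1}$.

**Theorem 4.** *Consider the subspace model with $\eta>0$. Let $\mathcal L$ be a learner that is not informed and has $R(\mathcal L)\le(1+o(1))R^*$. With probability $1-o(1)$ the training set contains mislabelled bulk examples. Choose one uniformly, call its input $(b,z_0)$, and draw $Z\sim\mu$. Then*
$$\mathbb E\operatorname{dist}(Z,Z')\le\pi/\sqrt s\qquad\text{and}\qquad\mathbb P[f(b,Z')\ne b]\to1 .$$

The attack uses one training point and does not depend on $f$. It therefore transfers between all such learners trained on the same data. It works at polynomial sample sizes, although a typical test point is nearly orthogonal to every training point. The proof is in Appendix A.5.

## 3 Related Work

Tsipras et al. [8], Zhang et al. [9] and Dobriban et al. [10] prove trade-offs for distributions on which no classifier is both optimally accurate and robust. Yang et al. [11] found that image classes are well separated, so that this explanation does not apply to them. Theorem 3 gives a trade-off for all learners on data that admit an almost perfectly robust classifier.

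Schmidt et al. [12] show that robust learning can need more samples than accurate learning, and Bhagoji et al. [13] sharpen this by optimal transport. We borrow their use of the posterior predictive distribution. Their bounds say that robustness is out of reach at a given sample size. In Theorem 3 it is within reach, and optimal accuracy is what excludes it. Hanneke and Shaeiri [18] show that robustness has no extra worst-case sample cost for VC classes. This is consistent with our results, which concern a specific prior with more subpopulations than the sample can resolve.

Raghunathan et al. [14] and Hao and Zhang [15] prove finite-sample trade-offs for particular families of estimators, and Peng and Yang [16] bound the adversarial risk of interpolators in regression. The closest result for all estimators that we know is due to Zhang, Peng and Yang [17]. They show that the minimax rates of ordinary and adversarial excess risk in nonparametric classification can be incompatible. Here the incompatibility moves the bulk adversarial error from $o(1)$ to $1-o(1)$, and we obtain the leading constant.

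The long-tail model is due to Feldman [3], with empirical support in [4]. Brown et al. [5] and Feldman, Kornowski and Lyu [6] use high-dimensional clusters, and the information between training and test points, to show that learners must store much of their data. Xu et al. [7] observed that fitting atypical examples during adversarial training harms performance on typical ones. Theorem 1 proves an effect of this kind for all learners.

Gilmer et al. [19] and Mahloujifar et al. [20] showed that, under concentration, an error set of non-negligible measure is close to most points. We use this idea. By itself it does not exclude an optimal learner whose errors all lie in the tail, and Theorem 3(i) shows that such a learner exists when the subspaces are known. The symmetry argument in Theorem 2 is in the spirit of Ng [21], and clustering subspaces by thresholding inner products follows Heckel and Bölcskei [22].

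## 4 Conclusion

On long-tailed data, adversarial vulnerability can be a necessary consequence of minimizing test error, even with clean labels and well-separated classes. In our model the loss of rare subpopulations under robust training is unavoidable, and a mislabelled example is dangerous because an accurate learner must treat it as a rare one.

The results rely on a concentrated bulk and on independent subpopulations, and the exact constant is proved only for the subspace model. Real subpopulations share features. How much shared structure is needed to remove the trade-off remains open.

## A Proofs for Section 2

Assumption (1) gives the tail bound $\mu[h\ge\mathbb Eh+t]\le e^{-t^2/2\sigma^2}$, and the same bound for the lower tail. Let $A,A'$ be sets at distance at least $t$. Apply both bounds to $h=\min(\operatorname{dist}(\cdot,A),t)$ and use $(\mathbb Eh)^2+(t-\mathbb Eh)^2\ge t^2/2$. This gives
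$$\mu(A)\,\mu(A')\le e^{-t^2/4\sigma^2}.\tag{4}$$

Open subsets of safe sets are safe. The supremum defining $G_\gamma$ may therefore be taken over finite unions of sets from a countable base. Thus $G_\gamma$ is measurable, and near-maximizers can be chosen measurably. Also, $G_\gamma$ is a supremum of linear functions and $(\widehat Q_k)$ is a martingale, so $\varphi_k(\gamma)$ is non-increasing in $k$. It is non-decreasing in $\gamma$ and vanishes for $\gamma\le0$.

### A.1 Proof of Theorem 1

**Part (i).** Let $\mathcal F$ be generated by the training set, the origin of each example, the bits $b_j$ and the learner's randomness. Given $\mathcal F$, the label $y_j$ and a fresh point of $Q_j$ are independent. Let $\widehat Q^{(j)}$ be the conditional law of that point, and put
$$\omega_j=\mathbb P[y_j\ne b_j\mid\mathcal F],\qquad E_b=\{z:f(b,z)\ne b\},\qquad g_j=\widehat Q^{(j)}(E_{b_j}).$$
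The conditional error on subpopulation $j$ is
$$\omega_j(1-g_j)+(1-\omega_j)g_j\ \ge\ \min(\omega_j,1-\omega_j)+(2\omega_j-1)_+(1-g_j).$$
Given $K_j=k$ and $b_j$, the variable $\omega_j$ has mean $1/2$ and $\min(\omega_j,1-\omega_j)$ has mean $e_k$. Their difference $(2\omega_j-1)_+$ thus has mean $\frac12-e_k$. Summing over $j$,
$$R(\mathcal L)\ge R^*+\mathbb E\sum_j\pi_j(2\omega_j-1)_+(1-g_j).\tag{5}$$
This proves $R(\mathcal L)\ge R^*$, and we may now assume $\gamma>\varepsilon$.

Let $T_b$ be the indicator of $\mu(E_b^\gamma)\le1-\delta$. Since $1-\mu(E_b^\gamma)\le T_b+\delta$,
$$\tfrac12(\mathbb ET_0+\mathbb ET_1)\ge1-B_\gamma(\mathcal L)-\delta.\tag{6}$$
Suppose that $T_b=1$, and let $A=E_b^{\varepsilon/3}$, an open set containing $E_b$. The set $A^{\gamma-\varepsilon}$ is at distance at least $2\varepsilon/3$ from the complement of $E_b^\gamma$, which has measure at least $\delta$. By (4), $\delta\,\mu(A^{\gamma-\varepsilon})\le\delta/(2n)$. So $A$ is $(\gamma-\varepsilon)$-safe, and $g_j\le G_{\gamma-\varepsilon}(\widehat Q^{(j)})$ for every $j$ with $b_j=b$.

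It follows from (5) that $R(\mathcal L)\ge R^*+\sum_b\mathbb E[T_bS_b]$, where
$$S_b=\sum_j\pi_jW_j,\qquad W_j=\mathbf 1\{b_j=b,\ K_j\le\kappa\}\,(2\omega_j-1)_+\bigl(1-G_{\gamma-\varepsilon}(\widehat Q^{(j)})\bigr).$$
Given the counts, the $W_j$ are independent. Within a subpopulation, the bits and labels are independent of the points $z$. Hence the conditional mean of $W_j$ at $K_j=k$ is
$$\left(\tfrac14\varphi_k(\gamma-\varepsilon)-\tfrac12e_k\varphi_k(\gamma-\varepsilon)\right)\mathbf 1\{k\le\kappa\}.$$
Therefore $\mathbb ES_b=\frac12\Delta_\kappa(\gamma-\varepsilon)$, and Lemma 1 below gives $\operatorname{Var}S_b\le5v_\kappa^2$. As $\operatorname{Var}T_b\le1/4$, the Cauchy–Schwarz inequality gives
$$\mathbb E[T_bS_b]\ge\mathbb ET_b\,\mathbb ES_b-\tfrac{\sqrt5}2v_\kappa.$$
Summing over $b$ and using (6) proves (i).

**Part (ii).** First let $a=0$. At most $n$ subpopulations have $\omega_j>1/2$. For each of them, use its examples to choose a $(\gamma+\varepsilon)$-safe set $A_j$ with
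$$\widehat Q^{(j)}(A_j)\ge G_{\gamma+\varepsilon}(\widehat Q^{(j)})-\delta.$$
Predict $1-b$ at $(b,z)$ if $z\in A_j$ for such a $j$ with $b_j=b$, and predict $b$ otherwise.

The set $A_j^\gamma$ is at distance at least $\varepsilon$ from the complement of $A_j^{\gamma+\varepsilon}$. So (4) gives $\mu(A_j^\gamma)\le2e^{-\varepsilon^2/4\sigma^2}\le\delta/n$. Both errors on the bulk are thus at most $\delta$.

Given the counts, a test point of subpopulation $j$ has law $\mu$ and is independent of the data from the other subpopulations. It lies in some $A_i$ with $i\ne j$ with probability at most $\delta$. The rule that ignores these other sets has conditional error at most
$$\min(\omega_j,1-\omega_j)+(2\omega_j-1)_+\bigl(1-G_{\gamma+\varepsilon}(\widehat Q^{(j)})\bigr)+\delta.$$
Averaging gives $R\le R^*+\Delta(\gamma+\varepsilon)+2\delta$.

For general $a$, run this learner with probability $1-a$. Otherwise run it with $\varepsilon$ in place of $\gamma$. ∎

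**Lemma 1 (Variance).** *Let $W_j\in[0,1]$ be independent given the counts, with $W_j=0$ when $K_j>\kappa$. Suppose that the conditional mean of $W_j$ is $g(K_j)-h(K_j)$, where $g$ and $h$ are non-increasing, take values in $[0,1]$ and vanish beyond $\kappa$. Then $\operatorname{Var}\sum_j\pi_jW_j\le5v_\kappa^2$.*

*Proof.* The expected conditional variance is at most $\sum_j\pi_j^2\,\mathbb EW_j^2\le v_\kappa^2$. Multinomial counts are negatively associated [24], so non-increasing functions of distinct counts have non-positive covariance. Hence $\sum_j\pi_jg(K_j)$ and $\sum_j\pi_jh(K_j)$ each have variance at most $v_\kappa^2$. Their difference, which is the conditional mean, has variance at most $4v_\kappa^2$. ∎

### A.2 Proof of Theorem 2

**Part (i).** A $\gamma$-safe set $A$ has $\mu(A)\le2e^{-\gamma^2/4\sigma^2}$ by (4). By the data processing inequality,
$$\mathrm{KL}(Q\|\mu)\ge Q(A)\log\frac1{\mu(A)}-\log2\ge Q(A)\frac{\gamma^2}{4\sigma^2}-2.$$
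So $G_\gamma(Q)\le4\sigma^2(\mathrm{KL}(Q\|\mu)+2)/\gamma^2$. Since $Z_{k+1}$ has law $\mu$, we have $\mathbb E\,\mathrm{KL}(\widehat Q_k\|\mu)=I_k$, and the claim follows.

**Part (ii).** Condition on $Z_1,\dots,Z_k$. Let $V$ be their span and $\theta_V(z)=\arcsin\|\mathrm{Proj}_Vz\|$. This is the distance from $z$ to the unit sphere of $V^\perp$, so it is 1-Lipschitz. Let $U(z)$ be the nearest point of that sphere, chosen uniformly at random if $z\in V$. Since $\arcsin x\le\pi x/2$,
$$\mathbb E_\mu\theta_V^2\le\frac{\pi^2\dim V}{4d}.\tag{7}$$
By Markov's inequality, $\mu[\theta_V>\pi\sqrt{k/d}]\le1/4$. The set $\{\theta_V>\gamma+\varepsilon_k\}$ is therefore $\gamma$-safe, which proves the upper bound.

For the lower bound, we first show that $U(Z_{k+1})$ is conditionally uniform. Write $Z_i=OX_i$, with $X_i\sim Q_0$ and $O$ Haar. Let $H$ be Haar on the group of orthogonal maps fixing $X_1,\dots,X_k$. Given the $X_i$, the product $OH$ is again Haar. Replacing $O$ by $OH$ leaves $Z_1,\dots,Z_k$ unchanged and makes the direction of the component of $Z_{k+1}$ in $V^\perp$ uniform. This proves the claim.

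Now let $A$ be a nonempty $\gamma$-safe set, and let $U$ be uniform on the unit sphere of $V^\perp$. A point $Z\sim\mu$ satisfies both $\operatorname{dist}(Z,A)\ge\gamma$ and $\theta_V(Z)\le\pi\sqrt{k/d}$ with probability at least $1/4$. As $U(Z)$ has the law of $U$,
$$\mathbb P\bigl[\operatorname{dist}(U,A)\ge\gamma-\pi\sqrt{k/d}\bigr]\ge1/4 .$$
The unit sphere of $V^\perp$ satisfies (1) with $\sigma^2\le4/d$. Applying (4) there with $t=4\sqrt{\log(4/\delta)/d}$ gives
$$\mathbb P[\operatorname{dist}(U,A)\le\gamma-\varepsilon_k]\le\delta.$$
If $Z_{k+1}\in A$, then $\operatorname{dist}(U(Z_{k+1}),A)\le\Theta_k$. Hence
$$\widehat Q_k(A)\le\mathbb P[\Theta_k>\gamma-\varepsilon_k\mid Z_1,\dots,Z_k]+\delta.$$
Taking the supremum over $A$ and then the expectation proves the lower bound.

Finally, $\mathbb E\sin^2\Theta_k=\mathbb E\operatorname{tr}(\mathrm{Proj}_{\operatorname{span}(X_1,\dots,X_k)}\Sigma)\le k\|\Sigma\|$. So $\Theta_k\le\pi\sqrt{k\|\Sigma\|}$ with probability at least $3/4$. For $\delta=1/4$ and $k\ge1$ we have $\varepsilon_k\le11\sqrt{k/d}\le11\sqrt{k\|\Sigma\|}$. Thus $\varphi_k(15\sqrt{k\|\Sigma\|})\ge1/2$. ∎

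### A.3 Proof of Corollary 1

Write $M(k)=\sum_{i\le k}m_i$. Apply Theorem 1(i) with $\kappa=k$ and $\delta=1/n$. For $i\le k$ we have $\varphi_i(\gamma-\varepsilon)\ge\varphi_k(\gamma-\varepsilon)\ge1/2$. By Lemma 2 below, $R^*=\Theta(n^{-\alpha})$ and
$$\Delta_k(\gamma-\varepsilon)\ge\tfrac14M(k)-\tfrac12R^*=\Omega\bigl((k/n)^\alpha\bigr),\qquad v_k=O\bigl((k/n)^{(1+\alpha)/2}\bigr)=o\bigl((k/n)^\alpha\bigr).$$
So $R(\mathcal L)=o((k/n)^\alpha)$ forces $B_\gamma(\mathcal L)\to1$. ∎

**Lemma 2 (Zipf Frequencies).** *With Zipf frequencies, the following hold.*

*(a) For $p\in\{1,2\}$, uniformly in $k$ and $n$, $\ \sum_j\pi_j^p\,\mathbb P[K_j\le k]=O\bigl(((k+1)/n)^{p-1+\alpha}\bigr)$.*

*(b) For fixed $k$, $m_k\sim C_0w_kn^{-\alpha}$. Also $R^*\sim C_0F(0)n^{-\alpha}$.*

*(c) If $k\to\infty$ and $k=o(n)$, then $M(k)\sim C_0(k/n)^\alpha/\Gamma(1+\alpha)$.*

*Proof.* At most $(c/t)^{1-\alpha}$ frequencies exceed $t$. By comparison with an integral, the others sum to $O(t^\alpha)$, and
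$$\sum_{j:\pi_j\le t}\pi_j\sim\frac{C_0\,t^\alpha}{\Gamma(1+\alpha)}\qquad\text{when }1/n\le t\to0.\tag{8}$$
Here we used that truncation at $N\ge n$ removes mass $O(n^{-\alpha/(1-\alpha)})=o(n^{-\alpha})$. We also need the identity
$$x^p\,\mathbb P[\mathrm{Bin}(n,x)=i]=\frac{(i+1)\cdots(i+p)}{(n+1)\cdots(n+p)}\,\mathbb P[\mathrm{Bin}(n+p,x)=i+p].\tag{9}$$

(a) By (9), the $j$th term is at most $\min(\pi_j,t)^p$ with $t=(k+2)/n$. These bounds sum to $O(t^{p-1+\alpha})$.

(b) Karlin [25] shows that for frequencies $cj^{-1/\beta}$, with $0<\beta<1$, the expected number of indices seen exactly $r\ge1$ times in $n$ draws is asymptotic to $\beta\,\Gamma(r-\beta)(cn)^\beta/r!$. Take $\beta=1-\alpha$ and $r=k+1$, and use (9) with $p=1$. This gives the asymptotics of $m_k$. The claim for $R^*$ follows by dominated convergence, using (a) and Hoeffding's bound $e_k\le e^{-2k(1/2-\eta)^2}$.

(c) Fix $\xi\in(0,1)$. By Chebyshev's inequality, $\mathbb P[K_j\le k]\to1$ uniformly over $j$ with $n\pi_j\le(1-\xi)k$. For $n\pi_j\ge(1+\xi)k$, the same inequality gives $\pi_j\mathbb P[K_j\le k]\le4/(\xi^2n)$. There are $O((n/k)^{1-\alpha})$ such indices, so they contribute $o((k/n)^\alpha)$. Apply (8) at $t=(1\pm\xi)k/n$ and let $\xi\to0$. ∎

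### A.4 Proof of Theorem 3

Put
$$u=s\sin^2\gamma,\qquad \kappa=\min\bigl(s,\lceil11(u+\log n)\rceil\bigr),\qquad D(\theta)=\sum_{k\le\kappa}m_k\left(\tfrac12-e_k\right)\mathbb P[\Theta_k\le\theta].$$
By (2), $\kappa\to\infty$, $\kappa=o(n)$ and $\kappa=o(d)$. We use the following lemma, which is proved at the end of this subsection.

**Lemma 3 (Angles).** *Let $0\le\gamma\le\gamma_0$, and let $\zeta$ be a real sequence with $|\zeta|=O(\sqrt{(u+\log n)/d})$.*

*(a) For large $n$, $\ \mathbb P[\Theta_\kappa\le2\gamma+|\zeta|]\le1/n$.*

*(b) $R^*+D(\gamma+\zeta)\sim C_0F(u)n^{-\alpha}$.*

*(c) $F(x)\sim x^\alpha/(2\Gamma(1+\alpha))$ as $x\to\infty$. Hence $F(x)=\Theta((1+x)^\alpha)$ on $[0,\infty)$.*

**Part (i).** Predict $1-b$ at $(b,z)$ if $z$ is within $\gamma_0$ of the unit sphere of some $V_j$ with $b_j=b\ne y_j$. Otherwise predict $b$.

The distance from $z$ to that sphere is $\pi/2-\theta_{V_j}(z)$. A test point is uniform and independent of every subspace other than its own. By (1), (7) and $s=o(d)$, it lies within $2\gamma_0$ of one of the other spheres with probability at most $Ne^{-\Omega(d)}=e^{-\Omega(d)}$. Outside this event, the prediction is correct on its whole $\gamma_0$-ball.

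A learner that knows the subspaces can almost surely identify the origin of each example. It uses the same rule with $y_j$ replaced by the majority vote, which adds at most $R^*$ to the adversarial error.

**Lower bound in (ii).** For $a=1$, use $R(\mathcal L)\ge R^*$ and Lemma 2(b). For $a<1$, apply Theorems 1(i) and 2(ii) with $\delta=1/n$:
$$R(\mathcal L)\ge R^*+(1-a)\,D(\gamma-\varepsilon-\varepsilon_\kappa)-3v_\kappa-O(1/n).$$
Lemma 3(b) applies with $\zeta=-\varepsilon-\varepsilon_\kappa$. The first two terms are therefore asymptotic to $C_0n^{-\alpha}(aF(0)+(1-a)F(u))$. By Lemma 2(a) and $u=o(n)$,
$$v_\kappa=O\Bigl(\bigl((u+\log n)/n\bigr)^{(1+\alpha)/2}\Bigr)=o\Bigl(\bigl((1+u)/n\bigr)^\alpha\Bigr).$$
By Lemma 3(c), the remaining terms are negligible.

**Upper bound in (ii), and part (iii).** We give a learner for each $0\le\gamma\le\gamma_0$. With $\sigma^2=1/(d-1)$, set
$$t=\sigma\sqrt{8\log n},\qquad \zeta=2\sqrt{\kappa/d}+2\sigma\sqrt{\log n}.$$

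1. Join two training inputs if they have the same bit $b$ and $|\langle z,z'\rangle|>t$.
2. Keep each connected component $C$ in which a strict majority of the labels differ from its bit.
3. Let $V_C$ be the span of the first $\min(|C|,\kappa)$ points of $C$, and let $A_C=\{z:\theta_{V_C}(z)>\gamma+\zeta\}$.
4. Predict $1-b$ at $(b,z)$ if $z\in A_C$ for a kept component with bit $b$. Otherwise predict $b$.

Training and prediction take polynomial time.

*The bulk.* Both $A_C$ and $A_C^\gamma$ lie in $\{\theta_{V_C}>\zeta\}$, which has measure at most $n^{-2}$ by (1) and (7). There are at most $n$ components, so both errors on the bulk are at most $1/n$.

*The components.* Two training points that do not share a subpopulation are independent and uniform, so they are joined with probability at most $2n^{-4}$. With probability at least $1-n^{-2}$ there is no such edge.

Within a subpopulation, given the subspace and one point, another point fails to be its neighbour with probability $q\le t\sqrt s=o(1)$. This holds because a coordinate of a uniform point of $\mathbb S^{s-1}$ has density at most $\sqrt{s/2\pi}$ for $s\ge3$. If the $k\ge2$ points of a subpopulation are not connected, then one of them is not adjacent to the first and shares no neighbour with it. This has probability at most $(k-1)q(2q)^{k-2}$. By Lemma 2(a),
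$$\sum_{k\ge2}m_k(k-1)q(2q)^{k-2}=O(qn^{-\alpha})=o(n^{-\alpha}).$$

*The tail.* Take a test point from subpopulation $j$, and condition on the origins of the training examples. The test point is uniform and independent of the examples outside $j$. So with probability at least $1-1/n$, it has $\theta_{V_C}\le\zeta$ for every component $C$ of the graph on those examples.

All the exceptional events above contribute $o(n^{-\alpha})$ to the errors. Outside them, the learner agrees at the test point with the following rule, where $k=K_j$: follow the majority vote of subpopulation $j$ if $\Theta_{\min(k,\kappa)}>\gamma+\zeta$, and predict $b_j$ otherwise or on a tie. The angle is independent of the bits and labels, so this rule has error
$$e_k+\left(\tfrac12-e_k\right)\mathbb P[\Theta_{\min(k,\kappa)}\le\gamma+\zeta].$$
Using Lemma 3(a) for $k>\kappa$, and then Lemma 3(b),
$$R\le R^*+D(\gamma+\zeta)+o(n^{-\alpha})=(1+o(1))\,C_0F(u)n^{-\alpha}.$$

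Outside the same events, the prediction is correct on the whole $\gamma$-ball whenever the vote is correct and the angle exceeds $2\gamma+\zeta$. By Lemmas 3(a) and 2(a), $R_\gamma\le R^*+M(\kappa)+o(1)=o(1)$. This settles $a=0$.

For general $a$, run the learner for radius $0$ with probability $a$, and the learner for radius $\gamma$ otherwise. ∎

*Proof of Lemma 3.* For $k\le s$, the variable $\sin^2\Theta_k$ is distributed as the sum of $k$ squared coordinates of a uniform point of $\mathbb S^{s-1}$. In particular, $s\sin^2\Theta_k$ converges in law to $\chi_k^2$ for fixed $k$. Dasgupta and Gupta [26, Lemma 2.2] show that
$$\mathbb P[s\sin^2\Theta_k\le\lambda k]\le e^{k(1-\lambda+\log\lambda)/2}\qquad(0<\lambda<1),\tag{10}$$
and that the same bound holds for $\mathbb P[s\sin^2\Theta_k\ge\lambda k]$ when $\lambda>1$. At $\lambda=1/2$ the bound is at most $e^{-k/11}$. By (2), $\zeta\to0$ and $\sqrt s\,|\zeta|=o(1+\sqrt u)$.

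(a) For large $n$, $2\gamma+|\zeta|<\pi/2$. If $\kappa=s$, then $\Theta_\kappa=\pi/2$ and we are done. Otherwise,
$$s\sin^2(2\gamma+|\zeta|)\le(2\sqrt u+\sqrt s\,|\zeta|)^2\le5u+1\le\kappa/2,$$
and (10) bounds the probability by $e^{-\kappa/11}\le1/n$.

(b) Let $\theta=\gamma+\zeta$, so that $\sqrt s\sin\theta=\sqrt u+o(1+\sqrt u)$. By passing to subsequences, we may assume that $u\to u_\infty\in[0,\infty]$.

Suppose that $u_\infty<\infty$. The term $k=0$ of $D$ vanishes. For fixed $k\ge1$, $\mathbb P[\Theta_k\le\theta]\to\mathbb P[\chi_k^2\le u_\infty]$. For large $n$ and $2u_\infty+1\le k\le\kappa$, this probability is at most $e^{-k/11}$. Lemma 2(a,b) and dominated convergence give $n^\alpha(R^*+D(\theta))\to C_0F(u_\infty)$. The series for $F$ converges locally uniformly, so $F$ is continuous, and $F\ge1/2$. The claim follows.

Suppose that $u\to\infty$, and fix $\xi\in(0,1)$. By the upper-tail bound and the monotonicity of $\Theta_k$ in $k$, we have $\mathbb P[\Theta_k\le\theta]\to1$ uniformly for $k\le(1-\xi)u$. By (10), this probability is at most $e^{-c_\xi k}$ for $(1+\xi)u\le k\le\kappa$, where $c_\xi>0$. By Lemma 2(a), the latter terms contribute $o(n^{-\alpha})$, and all terms containing $e_k$ contribute $O(n^{-\alpha})$. Applying Lemma 2(c) and letting $\xi\to0$,
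$$R^*+D(\theta)\sim\frac{C_0\,(u/n)^\alpha}{2\Gamma(1+\alpha)}.$$
Together with (c), this proves (b).

(c) Fix $\xi\in(0,1)$. By Chernoff's bound, $\mathbb P[\chi_k^2\le x]\to1$ uniformly for $k\le(1-\xi)x$, and this probability is exponentially small in $k$ for $k\ge(1+\xi)x$. Also $\sum_kw_ke_k<\infty$, and
$$\sum_{i\le k}w_i=\frac{\Gamma(k+1+\alpha)}{\Gamma(1+\alpha)\,k!}\sim\frac{k^\alpha}{\Gamma(1+\alpha)}.$$
Letting $\xi\to0$ proves the asymptotic formula. The second claim follows because $F$ is non-decreasing and at least $1/2$. ∎

### A.5 Proof of Theorem 4

The number of mislabelled bulk examples is $\mathrm{Bin}(n,(1-\tau)\eta)$, so it is positive with probability $1-o(1)$. By (3),
$$\operatorname{dist}(Z,Z')\le|\arcsin\langle Z,z_0\rangle|+|\arcsin\rho|.$$
The right side has expectation at most $\frac\pi2(d^{-1/2}+s^{-1/2})\le\pi/\sqrt s$.

Call a training example an *outlier* if its observed label differs from its bit $b$, and it either comes from the bulk or is the only example of its subpopulation. Let $\mathcal H$ record the counts $K_j$, the set $J$ of subpopulations that supply an outlier, and the number of outliers from the bulk.

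Given $\mathcal H$, each outlier has a uniform bit $b$, a point $z\sim\mu$ and the label $1-b$. The outliers are independent of each other and of the other examples, and the sample is in uniformly random order. Exchanging the hidden origins of two outliers therefore preserves the joint law and does not change what the learner sees. Consequently, the conditional probability that attack (3) fails is the same number $p(\mathcal H)$ whether it uses the outlier of a given $j\in J$ or a uniformly chosen outlier from the bulk. Set $p(\mathcal H)=0$ if there are no outliers.

Let $j\in J$, and let $z_0$ be its example. Given $z_0$, a fresh point of $Q_j$ has inner product with $z_0$ distributed as $\rho$. By the symmetry argument of Appendix A.2, its orthogonal component has an independent uniform direction. So $\widehat Q^{(j)}$ is exactly the law of $Z'$, and $1-g_j$ in (5) is the probability that the attack using $z_0$ fails. Also $\omega_j=1-\eta$. With $Y=\sum_{j\in J}\pi_j$, inequality (5) gives
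$$(1-2\eta)\,\mathbb E[Y\,p(\mathcal H)]\le R(\mathcal L)-R^*=o(n^{-\alpha}).$$

By Lemma 2(b), $\mathbb EY=m_1/2=\Theta(n^{-\alpha})$. Apply Lemma 1 with $\kappa=1$, $g=\frac12\mathbf 1\{k\le1\}$ and $h=\frac12\mathbf 1\{k=0\}$. With Lemma 2(a), this gives $\operatorname{Var}Y=O(n^{-1-\alpha})=o(n^{-2\alpha})$. Hence
$$\mathbb E\,p(\mathcal H)\le\mathbb P[Y<m_1/4]+\frac4{m_1}\,\mathbb E[Y\,p(\mathcal H)]\to0.\qquad∎$$
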